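\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ra}{R_{\boldsymbol{\alpha}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Elementary Derivation of the Rate-Distortion Function of the Bivariate Quadratic Gaussian Gray-Wyner System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Chen, Xu, Liu, Song and Hu for the minimum weighted sum rate of the Gray-Wyner system. The sources are two jointly Gaussian scalars with correlation $0<\rho<1$, and the distortion is quadratic. The auxiliary random variable is arbitrary, and all nonnegative weights are covered. The formula needs some corrections, chiefly for weakly correlated sources, and we prove the corrected statement. The converse avoids hypercontractivity and the doubling trick. It observes the source through Gaussian noise in small increments and applies the chain rule, as in the proof of Shearer's lemma.
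\end{abstract}

\section{Introduction}
In the lossy source coding system of Gray and Wyner \cite{GW}, two decoders share one common message, and each also receives a private message. The rate-distortion (RD) region is a union over an auxiliary random variable $U$. Even for Gaussian sources it is not obvious that $U$ should be Gaussian. At a fixed error covariance, a Gaussian $U$ minimizes the common rate, but it maximizes the conditional entropies that govern the private rates.

Several special cases were settled first. Xiao and Luo \cite{XL} found the joint RD function of a Gaussian pair, and Nayak and Tuncel \cite{NT} treated successive coding. Viswanatha \textit{et al.} \cite{VAR} and Xu \textit{et al.} \cite{XLC} studied the corner point given by Wyner's common information. Sula and Gastpar \cite{SG} obtained the tradeoff between the common rate and the sum of the private rates. Their converse shows that an optimizer exists and then uses the doubling trick \cite{GN,Nair} to make it Gaussian.

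Chen \textit{et al.} \cite{Chen} gave an expression for general weights, using a Lagrangian dual and assuming linear Gaussian encoders and decoders. Stylianou \textit{et al.} \cite{SCS} stated a Gaussian parametrization for vector sources, but did not evaluate the optimum. The closest work to ours is that of Yu \cite{Yu}, who determined the whole bivariate region for arbitrary $U$ by combining an auxiliary measure with Gaussian hypercontractivity \cite{Nelson}. That characterization underlies the recent second-order analysis in \cite{ZY}.

The region is therefore known, and our contribution is a simpler proof. It has two parts.
\begin{itemize}
\item We prove the converse for arbitrary $U$ without quoting an extremal inequality such as hypercontractivity. The tools are the chain rule, the fact that conditioning reduces entropy, and the Gaussian maximum entropy bound. No optimal $U$ has to be shown to exist in advance, and no Fisher information, transport map or regularity of densities is needed.
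\item We derive the explicit expression, including its degenerate cases, from one $2\times2$ matrix identity and one monotone function. The results of \cite{XL,NT} are not used.
\end{itemize}

The ideas behind the converse have the following sources. Lemma~\ref{lem:sub} is a version, at finite signal-to-noise ratio, of the entropic geometric Brascamp-Lieb inequality, which is proved by heat flow in \cite{CLL,CC}. Our proof of it imitates the chain-rule proof of Shearer's lemma (see \cite{MT}), with the incremental Gaussian channel of \cite{GSV} in place of coordinates. The passage to high signal-to-noise ratio is as in \cite{VG}, and a related argument for quantum systems appears in \cite{DT}. The splitting of an inverse covariance into a diagonal part and a rank-one part is already present in \cite{Chen}.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:p1} and~\ref{sec:p2} prove the two theorems, and Section~\ref{sec:end} concludes. The appendices treat the degenerate weights and match our formulas with those of \cite{Chen}.

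\section{System Model and Problem Formulation}\label{sec:model}
\subsection{The Gaussian Gray-Wyner System}
An encoder observes independent copies of
\[
X=(X_1,X_2)^T\sim N(0,C),\qquad
C=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad 0<\rho<1 .
\]
Decoder $i\in\{1,2\}$ receives the common message and the $i$th private message, and must reproduce $X_i$ with mean squared error at most $D_i>0$.

A \emph{test channel} is any triple $(U,\hat X_1,\hat X_2)$, jointly distributed with $X$, such that $\mathbb E(X_i-\hat X_i)^2\le D_i$ and the rates
\[
r_0=I(X;U),\qquad r_i=I(X;\hat X_i\mid U),\quad i=1,2,
\]
are finite. The RD region is the closure of the set of rate triples that dominate some such $(r_0,r_1,r_2)$ \cite{GW}.

\subsection{The Rate-Distortion Function}
For weights $\boldsymbol\alpha=(\alpha_0,\alpha_1,\alpha_2)$ with $\alpha_i\ge0$, the RD function of \cite{Chen} is
\begin{equation}
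\Ra=\Ra(D_1,D_2)=\inf\,(\alpha_0r_0+\alpha_1r_1+\alpha_2r_2),
\end{equation}
where the infimum is over all test channels.

A distortion constraint can always be met by taking $\hat X_i$ to be $X_i$ plus weak independent Gaussian noise. Hence $D_i$ is immaterial when $\alpha_i=0$, and the choice $U=(\hat X_1,\hat X_2)$ gives $\Ra=0$ when $\alpha_0=0$. If $D_i\ge1$, then $\hat X_i=0$ is allowed and has $r_i=0$, so $\alpha_i$ may be replaced by $0$. Since $\Ra$ is homogeneous in $\boldsymbol\alpha$, we lose nothing by assuming from now on that
\[
\alpha_0=1,\qquad 0<D_1,D_2<1 .
\]
We write $c_i=\sqrt{1-D_i}$. Logarithms are natural, $\log^+=\max\{\log,0\}$, $|A|$ is the determinant of a matrix $A$, and $\preceq$ is the positive semidefinite order.

\section{Main Results and Expression of the RD Function}\label{sec:main}
The answer is expressed through a vector $m=(m_1,m_2)^T$, whose entries are the correlations of the sources with a standard Gaussian auxiliary variable. Put
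\[
K_m=C-mm^T=\begin{bmatrix}k_1&k_0\\k_0&k_2\end{bmatrix},\qquad
\Delta=|K_m|,\qquad n_1=m_1-\rho m_2,\qquad n_2=m_2-\rho m_1 ,
\]
so that $k_0=\rho-m_1m_2$ and $k_i=1-m_i^2$ for $i=1,2$. Define
\begin{align}
f_1(m)&=\alpha_1n_2k_0-(1-\alpha_1)n_1k_1,\qquad
f_2(m)=\alpha_2n_1k_0-(1-\alpha_2)n_2k_2,\\
G(m)&=\frac12\log\frac{1-\rho^2}{\Delta}+\sum_{i=1}^2\frac{\alpha_i}{2}\log\frac{k_i}{D_i}
\qquad(\text{for }K_m\succ0).
\end{align}
When $0<\alpha_2<1$, the function $f_2(c_1,\cdot)$ has exactly one root in the interval $(\rho c_1,\min\{c_1/\rho,\rho/c_1\})$, as shown in Section~\ref{sec:root}. We call this root $m_2^*$, and define $m_1^*$ by exchanging the indices.

We begin with the degenerate case in which a private channel costs at least as much as the common one.

\begin{lemma}\label{lem:special}
Suppose $\max\{\alpha_1,\alpha_2\}\ge1$. Label the sources so that $\alpha_1\ge1$ and, if also $\alpha_2\ge1$, so that $D_1\le D_2$. If $\alpha_2=0$ or $c_2\le\rho c_1$, then $\Ra=\frac12\log\frac1{D_1}$. Otherwise
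\begin{equation}\label{eq:special}
\Ra=\begin{cases}
G(c_1,\min\{c_2,m_2^*\})&\text{if }0<\alpha_2<1,\\[2pt]
\frac12\log\frac{1-\rho^2}{D_1D_2-(\rho-c_1c_2)^2}&\text{if }\alpha_2\ge1,\ c_1c_2\le\rho,\\[4pt]
\frac12\log\frac{1-\rho^2}{D_1D_2}&\text{if }\alpha_2\ge1,\ c_1c_2>\rho.
\end{cases}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:special}. The two theorems below cover all other weights.

\subsection{Characterization of the RD Function}
The common channel is useful when the correlation exceeds a threshold, namely when
\begin{equation}\label{eq:T}
\alpha_1\alpha_2\rho^2>(1-\alpha_1)(1-\alpha_2).
\end{equation}
For $\alpha_1,\alpha_2\in[0,1)$, this condition implies $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2>1$.

\begin{theorem}\label{th1}
Let $0\le\alpha_1,\alpha_2<1$.
\begin{enumerate}
\item[(a)] If \eqref{eq:T} fails, then $\Ra=G(0)=\frac{\alpha_1}2\log\frac1{D_1}+\frac{\alpha_2}2\log\frac1{D_2}$.
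\item[(b)] If \eqref{eq:T} holds, then there is an $m\ne0$ with
\begin{equation}\label{eq:KKT}
0\le m_i\le c_i,\qquad f_i(m)\ge0,\qquad f_i(m)\,(1-m_i^2-D_i)=0,\qquad i=1,2.
\end{equation}
Every such $m$ satisfies $0<m_1m_2<\rho<\min\{m_1/m_2,\,m_2/m_1\}$ and $\Ra=G(m)$.
\end{enumerate}
\end{theorem}

\subsection{Analytical Expression of the RD Function}
It remains to solve \eqref{eq:KKT}. Under the hypotheses of Theorem~\ref{th1}(b), let $s_0$ be the unique positive root of
\[
q(s)=(1-\alpha_2)s^2-(\alpha_1-\alpha_2)\rho s-(1-\alpha_1),
\]
and put
\begin{equation}\label{eq:nu}
\nu_1=\frac{\alpha_1(1-\rho/s_0)}{\alpha_1+\alpha_2-1},\qquad
\nu_2=\frac{\alpha_2(1-\rho s_0)}{\alpha_1+\alpha_2-1}.
\end{equation}

\begin{theorem}\label{th2}
Let $0\le\alpha_1,\alpha_2<1$ satisfy \eqref{eq:T}. Then $\Ra=G(m)$, where
\[
m=\begin{cases}
(c_1,m_2^*)&\text{on }\mathcal D^1=\{D_1\ge\nu_1,\ D_2\le1-m_2^{*2}\},\\
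(m_1^*,c_2)&\text{on }\mathcal D^2=\{D_2\ge\nu_2,\ D_1\le1-m_1^{*2}\},\\
(c_1,c_2)&\text{on }\mathcal D^3=\{f_1(c_1,c_2)\ge0,\ f_2(c_1,c_2)\ge0\},\\
(\sqrt{1-\nu_1},\sqrt{1-\nu_2})&\text{on }\mathcal D^4=\{D_1\le\nu_1,\ D_2\le\nu_2\}.
\end{cases}
\]
The four regions cover all $(D_1,D_2)\in(0,1)^2$.
\end{theorem}

\begin{remark}
These statements are Lemma~2 and Theorems~1 and~2 of \cite{Chen}, whose product $m_i\sigma_U$ is our $m_i$, with some corrections. The main one is that \cite{Chen} states the four-region formula whenever $\alpha_1,\alpha_2<1<\alpha_1+\alpha_2$. Where \eqref{eq:T} fails, it must be replaced by Theorem~\ref{th1}(a). Appendix~\ref{app:compare} gives an example and the other differences.
\end{remark}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}
We first prove an inequality for noisy observations of the source. It gives a criterion for a Gaussian test channel to be optimal among all test channels. We then check that \eqref{eq:KKT} implies this criterion.

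\subsection{Gaussian Observations}
Fix a test channel. An \emph{observation of precision $A$} is a vector $Y_A=HX+N$ with $H^TH=A$, where $N$ is standard Gaussian and independent of everything else. Define
\[
J(A)=I(X;Y_A\mid U),\qquad A\succeq0 .
\]
This does not depend on the choice of $H$. Indeed, the component of $Y_A$ orthogonal to the range of $H$ is independent noise, and the remaining component is equivalent to $H^TY_A=AX+H^TN$, where $H^TN\sim N(0,A)$. Stacking the matrices $H$ shows that precisions add: two observations of precisions $A$ and $Q$, with independent noises, together form one of precision $A+Q$. Every conditional entropy of an observation used below lies between $h(N)$ and its unconditional entropy, and so is finite.

\begin{lemma}\label{lem:sub}
If $A=\sum_j\lambda_jP_j$ is a finite sum with $\lambda_j\ge0$ and $0\preceq P_j\preceq A$, then
\[
J(A)\le\sum_j\lambda_jJ(P_j).
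\]
\end{lemma}
\begin{IEEEproof}
For $M,Q\succeq0$, the chain rule gives
\begin{equation}\label{eq:inc}
J(M+Q)-J(M)=I(X;Y_Q\mid U,Y_M)=h(Y_Q\mid U,Y_M)-h(N),
\end{equation}
where $N$ is the noise in $Y_Q$. This lies between $0$ and $\frac12\log|I_2+CQ|$, so $\tau\mapsto J(\tau P)$ is continuous on $[0,\infty)$ for each $P\succeq0$. If $0\preceq M'\preceq M$, we may take $Y_M=(Y_{M'},Y_{M-M'})$. Dropping the second part from the conditioning in \eqref{eq:inc} gives
\begin{equation}\label{eq:dim}
J(M+Q)-J(M)\le J(M'+Q)-J(M').
\end{equation}

Now let $\tau\ge0$ and $\delta>0$. Pass from $\tau A$ to $(\tau+\delta)A$ by adding the matrices $\delta\lambda_jP_j$ one at a time. The $j$th step starts from a matrix $M\succeq\tau A\succeq\tau P_j$, so \eqref{eq:dim} yields
\[
J((\tau+\delta)A)-J(\tau A)\le\sum_j\big[J((\tau+\lambda_j\delta)P_j)-J(\tau P_j)\big].
\]
Integrate over $\tau\in[0,1]$, divide by $\delta$, and let $\delta\to0$. The claim follows, because for continuous $\phi$ with $\phi(0)=0$,
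\[
\int_0^1[\phi(\tau+\lambda\delta)-\phi(\tau)]\,d\tau
=\int_1^{1+\lambda\delta}\phi-\int_0^{\lambda\delta}\phi
=\lambda\delta\,\phi(1)+o(\delta).
\]
\end{IEEEproof}

\subsection{An Optimality Criterion}
\begin{lemma}\label{lem:crit}
Let $0\prec K\preceq C$ and $\lambda_1,\lambda_2\ge0$ satisfy
\begin{equation}\label{eq:B}
B:=K^{-1}-\diag\Big(\frac{\lambda_1}{K_{11}},\frac{\lambda_2}{K_{22}}\Big)\succeq0,\qquad (C-K)B=0 .
\end{equation}
Then every test channel obeys
\begin{equation}\label{eq:outer}
r_0+\lambda_1r_1+\lambda_2r_2\ge\frac12\log\frac{|C|}{|K|}+\sum_{i=1}^2\frac{\lambda_i}2\log\frac{K_{ii}}{D_i}.
\end{equation}
The right side equals $\Ra$ if, in addition,
\begin{equation}\label{eq:slack}
\lambda_i\le\alpha_i,\qquad \lambda_i\log\frac{K_{ii}}{D_i}=\alpha_i\log^+\frac{K_{ii}}{D_i},\qquad i=1,2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:B} we can write
\[
K^{-1}=\sum_j\lambda_jv_jv_j^T,\qquad v_j^TKv_j=1,\qquad\lambda_j\ge0 .
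\]
Here $v_i=e_i/\sqrt{K_{ii}}$ for $i=1,2$, with $e_i$ the coordinate vectors, and the $v_j$ with $j\ge3$ are rescaled eigenvectors of $B$ with positive eigenvalues. Multiplying by $K$ and taking traces gives $\sum_j\lambda_j=2$. Since $K^{1/2}v_j$ is a unit vector, $v_jv_j^T\preceq K^{-1}$. Lemma~\ref{lem:sub} therefore gives, for $t>0$,
\begin{equation}\label{eq:key}
J(tK^{-1})\le\sum_j\lambda_jJ(tv_jv_j^T).
\end{equation}

We bound each term. For $Y$ of precision $tK^{-1}$, the Markov chain $U-X-Y$ gives
\[
J(tK^{-1})=I(X;Y)-I(U;Y)\ge\frac12\log|I_2+tCK^{-1}|-r_0\ge\log t+\frac12\log\frac{|C|}{|K|}-r_0 .
\]
For $i=1,2$, take $Y=\sqrt{t/K_{ii}}\,X_i+N$. The second moment of $Y-\sqrt{t/K_{ii}}\,\hat X_i$ is at most $1+tD_i/K_{ii}$, so the maximum entropy bound gives
\[
J(tv_iv_i^T)\le I(X;\hat X_i\mid U)+I(X;Y\mid U,\hat X_i)\le r_i+\frac12\log\Big(1+\frac{tD_i}{K_{ii}}\Big).
\]
For $j\ge3$, the vector $v_j$ is in the range of $B$. Hence $(C-K)v_j=0$ and $v_j^TCv_j=1$, so
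\[
J(tv_jv_j^T)\le\frac12\log(1+t).
\]
Insert these three bounds into \eqref{eq:key}, subtract $\log t=\sum_j\frac{\lambda_j}2\log t$, and let $t\to\infty$. This proves \eqref{eq:outer}.

Now assume \eqref{eq:slack}. Since $r_i\ge0$ and $\lambda_i\le\alpha_i$, the right side of \eqref{eq:outer} is a lower bound on $\Ra$. To attain it, write $X=U+Z$ with independent $U\sim N(0,C-K)$ and $Z\sim N(0,K)$. Put
\[
\hat X_i=U_i+\theta_iZ_i+\sqrt{\theta_iD_i}\,W_i,\qquad \theta_i=\max\{1-D_i/K_{ii},0\},
\]
with independent standard Gaussian $W_i$. The distortions are $\min\{D_i,K_{ii}\}$, and the rates are $r_0=\frac12\log(|C|/|K|)$ and $r_i=\frac12\log^+(K_{ii}/D_i)$. By \eqref{eq:slack}, their weighted sum meets the bound.
\end{IEEEproof}

The rest of the paper is algebra and calculus in two variables.

\subsection{Choice of the Multipliers}
Direct expansion gives $K_m(n_1,n_2)^T=\Delta m$, that is,
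\begin{equation}\label{eq:id}
k_1n_1+k_0n_2=\Delta m_1,\qquad k_0n_1+k_2n_2=\Delta m_2 .
\end{equation}
Let $\mathcal M=\{m:\ m_1,m_2,n_1,n_2>0,\ k_0\ge0\}$. On $\mathcal M$ we have $\rho m_i^2<m_1m_2\le\rho$, so $k_1,k_2>0$. Then $\Delta>0$ by \eqref{eq:id}, and $K_m\succ0$. For $m\in\mathcal M$ define $\lambda_i=k_in_i/(\Delta m_i)$. By \eqref{eq:id},
\begin{equation}\label{eq:lam}
1-\lambda_1=\frac{k_0n_2}{\Delta m_1},\qquad
1-\lambda_2=\frac{k_0n_1}{\Delta m_2},\qquad
f_i=\Delta m_i(\alpha_i-\lambda_i).
\end{equation}
In particular $0<\lambda_i\le1$.

\begin{lemma}\label{lem:rank}
For any $\alpha_1,\alpha_2\ge0$, if $m\in\mathcal M$ satisfies \eqref{eq:KKT}, then $\Ra=G(m)$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:crit} with $K=K_m$ and these $\lambda_i$. By \eqref{eq:id}, $Bm=0$, so $(C-K)B=mm^TB=0$. Being symmetric, $B$ is then a multiple of $ww^T$ with $w=(m_2,-m_1)^T$. The multiple is nonnegative because $B_{12}=-k_0/\Delta\le0$. Thus \eqref{eq:B} holds. By \eqref{eq:lam}, condition \eqref{eq:KKT} says that $k_i\ge D_i$ and $\lambda_i\le\alpha_i$, with equality in at least one of the two. This gives \eqref{eq:slack}, and the right side of \eqref{eq:outer} is $G(m)$.
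\end{IEEEproof}

\subsection{Completion of the Proof}\label{sec:complete}
The matrix $B_0=C^{-1}-\diag(\alpha_1,\alpha_2)$ has positive diagonal entries, and
\[
|B_0|\,|C|=(1-\alpha_1)(1-\alpha_2)-\alpha_1\alpha_2\rho^2 .
\]
If \eqref{eq:T} fails, then $B_0\succeq0$. Lemma~\ref{lem:crit} with $K=C$ and $\lambda_i=\alpha_i$ proves part (a). For part (b), assume \eqref{eq:T}.

\emph{Every nonzero solution is optimal.} Let $m\in[0,1)^2$ be nonzero with $f_1,f_2\ge0$. By symmetry suppose $m_1\ge m_2$. Then $n_1>0$, so $f_1\ge0$ forces $n_2k_0>0$. Since $m_1n_2+k_0=\rho k_1>0$, both $n_2$ and $k_0$ are positive, and so is $m_2$. Hence $m\in\mathcal M$ and $k_0>0$, which are the inequalities stated in the theorem. If $m$ satisfies \eqref{eq:KKT}, then $\Ra=G(m)$ by Lemma~\ref{lem:rank}.

\emph{A nonzero solution exists.} We have
\[
\Delta=1-\rho^2-m_1^2-m_2^2+2\rho m_1m_2=|C|\,(1-m^TC^{-1}m),
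\]
and $G$ is defined on the open ellipse $\{\Delta>0\}$. There, with $a=\max\{\alpha_1,\alpha_2\}<1$, we have $k_1^{\alpha_1}k_2^{\alpha_2}\ge(k_1k_2)^a\ge\Delta^a$, so $G\to\infty$ at the boundary. Hence $G$ attains its minimum over the part of the ellipse where $|m_1|\le c_1$ and $|m_2|\le c_2$. Replacing each $m_i$ by $|m_i|$ does not increase $G$, so we may take the minimizer to be nonnegative. It is not $0$, because
\[
G(m)=G(0)+\tfrac12m^TB_0m+O(\|m\|^4)\qquad\text{and}\qquad|B_0|<0 .
\]
Finally, by \eqref{eq:id},
\[
\frac{\partial G}{\partial m_i}=\frac{n_i}{\Delta}-\frac{\alpha_im_i}{k_i}=-\frac{f_i}{k_i\Delta}.
\]
At the minimizer this derivative is zero if $m_i<c_i$ and nonpositive if $m_i=c_i$. This is \eqref{eq:KKT}, and Theorem~\ref{th1} is proved.

\section{Proof of Theorem \ref{th2}}\label{sec:p2}
We describe the curve $f_2=0$, find where $f_1$ changes sign along it, and then list the solutions of \eqref{eq:KKT}.

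\subsection{The Root of $f_2$}\label{sec:root}
This subsection needs only $0<\alpha_2<1$. Fix $m_1\in(0,1)$ and write $s=m_2/m_1$. The conditions $m\in\mathcal M$ and $k_0>0$ mean that $\rho<s<\min\{1/\rho,\rho/m_1^2\}$. On this interval,
\begin{equation}\label{eq:mono}
\frac{\lambda_2}{1-\lambda_2}=\frac{k_2n_2}{k_0n_1}
=(s-\rho)\left(\frac1{\rho-m_1^2s}+\frac{s}{1-\rho s}\right).
\end{equation}
The right side increases strictly from $0$ to $\infty$ with $s$. So the equation $f_2=0$, which is $\lambda_2=\alpha_2$, has exactly one solution $s=s(m_1)$. In particular $m_2^*=c_1s(c_1)$ is well defined. The right side of \eqref{eq:mono} also increases strictly with $m_1$, so $s(m_1)$ is strictly decreasing.

\subsection{The Common Root of $f_1$ and $f_2$}
Repeat the minimization in Section~\ref{sec:complete} over the whole ellipse. It gives a nonzero $\bar m\in[0,1)^2$ with $f_1=f_2=0$. As shown there, any such point lies in $\mathcal M$ and has $k_0>0$.

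By \eqref{eq:lam}, $(1-\lambda_1)m_1n_1=(1-\lambda_2)m_2n_2$. Along the curve $s=s(m_1)$, where $\lambda_2=\alpha_2$, it follows that
\[
\frac{n_1f_1}{\Delta}=(1-\alpha_2)m_2n_2-(1-\alpha_1)m_1n_1=m_1^2\,q(s).
\]
Thus $f_1$ has the sign of $s(m_1)-s_0$ on this curve. Hence $s(\bar m_1)=s_0$, the point $\bar m$ is unique, and
\begin{equation}\label{eq:sign}
f_1(c_1,m_2^*)\ \text{has the sign of}\ \bar m_1-c_1 .
\end{equation}
To compute $\bar m$, use \eqref{eq:lam} and $k_1m_2-k_0m_1=n_2$ to get
\[
\lambda_1+\lambda_2-1=\frac{n_1n_2}{\Delta m_1m_2}
=\frac{\lambda_1(1-\rho/s)}{k_1}=\frac{\lambda_2(1-\rho s)}{k_2}.
\]
At $\bar m$ we have $\lambda_i=\alpha_i$ and $s=s_0$, so $1-\bar m_i^2=\nu_i$.

\subsection{The Four Distortion Regions}
A nonzero solution of \eqref{eq:KKT} lies in $\mathcal M$, has $k_0>0$, and for each $i$ has $m_i=c_i$ or $f_i=0$. It is therefore one of the following four points.
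\begin{itemize}
\item The point $(c_1,m_2^*)$ solves \eqref{eq:KKT} exactly when $m_2^*\le c_2$ and $f_1(c_1,m_2^*)\ge0$. By \eqref{eq:sign}, the second condition is $D_1\ge\nu_1$. This is the region $\mathcal D^1$.
\item By symmetry, $(m_1^*,c_2)$ solves \eqref{eq:KKT} exactly on $\mathcal D^2$.
\item The point $(c_1,c_2)$ solves \eqref{eq:KKT} exactly when $f_1,f_2\ge0$ there. This is $\mathcal D^3$.
\item The point $\bar m$ solves \eqref{eq:KKT} exactly when $\bar m_i\le c_i$ for both $i$. This is $\mathcal D^4$.
\end{itemize}
By Theorem~\ref{th1}(b) a nonzero solution always exists, so the regions cover $(0,1)^2$, and each such solution gives $\Ra=G(m)$. This proves Theorem~\ref{th2}.

\section{Conclusion}\label{sec:end}
We have derived the RD function of the Gray-Wyner system for a bivariate Gaussian source with $0<\rho<1$ under quadratic distortion, with no restriction on the auxiliary variable. The optimality of Gaussian test channels comes from \eqref{eq:dim}: a further noisy observation is worth less when more has already been observed. The first-order conditions of the Gaussian problem supply the decomposition of $K^{-1}$ for which this fact gives a tight bound.

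\appendices
\section{Proof of Lemma \ref{lem:special}}\label{app:special}
Suppose first that $\alpha_2=0$ or $c_2\le\rho c_1$. In Lemma~\ref{lem:crit} take $K=K_m$ with $m=c_1(1,\rho)^T$, and $(\lambda_1,\lambda_2)=(1,0)$. Then $K_{11}=D_1$, $|K|=D_1|C|$, and $B=ww^T/(1-\rho^2)$, where $w=(-\rho,1)^T$ is orthogonal to $m$. So \eqref{eq:B} holds. Either $\alpha_2=0$ or $K_{22}=1-\rho^2c_1^2\le D_2$, so \eqref{eq:slack} holds too. Hence $\Ra=\frac12\log\frac1{D_1}$.

Now let $\alpha_2>0$ and $c_2>\rho c_1$. We take the three lines of \eqref{eq:special} in turn.
\begin{enumerate}
\item The point $m=(c_1,\min\{c_2,m_2^*\})$ lies in $\mathcal M$, and $\lambda_1\le1\le\alpha_1$. By the monotonicity in \eqref{eq:mono}, $\lambda_2\le\alpha_2$, with equality unless $m_2=c_2$. Thus \eqref{eq:KKT} holds, and Lemma~\ref{lem:rank} applies.
\item Since $\rho c_1<c_2\le c_1$ and $c_1c_2\le\rho$, the point $(c_1,c_2)$ lies in $\mathcal M$. As $\lambda_i\le1\le\alpha_i$, Lemma~\ref{lem:rank} applies again.
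\item Take $K=\diag(D_1,D_2)$ and $\lambda_1=\lambda_2=1$. Then $B=0$, and $K\preceq C$ because $c_1c_2>\rho$. Lemma~\ref{lem:crit} gives the stated value.
\end{enumerate}

\section{Comparison with the Formulas of \cite{Chen}}\label{app:compare}
Nothing in this appendix is needed for the proofs above.

\emph{The constants $\nu_i$.} If $\alpha_1=\alpha_2$, then $s_0=1$ and $1-\nu_i=(\alpha_i\rho+\alpha_i-1)/(2\alpha_i-1)$. Otherwise put $b_i=\alpha_i(1-\alpha_i)$, and note that $b_2-b_1=(\alpha_1-\alpha_2)(\alpha_1+\alpha_2-1)\ne0$. By \eqref{eq:lam}, $\lambda_i(1-\lambda_i)m_i^2/k_i$ does not depend on $i$, so $b_1\nu_2=b_2s_0^2\nu_1$. Together with $1-\nu_2=s_0^2(1-\nu_1)$, this gives
\[
\nu_1=\frac{b_1}{b_2-b_1}(s_0^{-2}-1),\qquad \nu_2=\frac{b_2}{b_1-b_2}(s_0^2-1).
\]
So \eqref{eq:nu} contains both subcases of the fourth region in \cite{Chen}.

\emph{The threshold.} For $\alpha_1=\alpha_2=3/5$ and $\rho=1/2$, condition \eqref{eq:T} fails although $\alpha_1+\alpha_2>1$. The fourth-region formula of \cite{Chen}, which contains an absolute value, gives $m_1^2=m_2^2=1/2$. The resulting $G(m)$ exceeds the true value $G(0)$ by $\frac12\log3-\frac35\log2>0$.

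\emph{The regions.} With $s=m_2^*/c_1$, expansion gives
\[
f_1(c_1,m_2^*)/c_1=D_1\big[\alpha_1(s^2-2\rho s+1)+\rho s-1\big]-\alpha_1(s-\rho)^2 .
\]
Under \eqref{eq:T}, this has the sign of $D_1-\nu_1$, by \eqref{eq:sign}. In \cite{Chen} the corresponding inequalities are divided by the bracket. As $D_1\to0$ we have $s\to\rho$ and the bracket becomes negative, so those inequalities must be read with denominators cleared. Read in this way, and with equality allowed, they define our four regions.

\emph{The degenerate cases.} Lemma~\ref{lem:special} restores a missing logarithm and the distortion ranges in the joint coding entry of \cite[Lemma~2]{Chen}. For $D_1<1\le D_2$, the reduction in Section~\ref{sec:model} gives $\Ra=\frac12\min\{\alpha_0,\alpha_1\}\log\frac1{D_1}$, whereas the coefficient printed there is $\alpha_0/2$.

\begin{thebibliography}{99}
\bibitem{GW} R. M. Gray and A. D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol. 53, pp. 1681--1721, 1974.
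\bibitem{XL} J.-J. Xiao and Z.-Q. Luo, ``Compression of correlated Gaussian sources under individual distortion criteria,'' in \emph{Proc. Allerton Conf.}, 2005, pp. 438--447.
\bibitem{NT} J. Nayak and E. Tuncel, ``Successive coding of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{VAR} K. B. Viswanatha, E. Akyol, and K. Rose, ``The lossy common information of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 3238--3253, 2014.
\bibitem{XLC} G. Xu, W. Liu, and B. Chen, ``A lossy source coding interpretation of Wyner's common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 754--768, 2016.
\bibitem{SG} E. Sula and M. Gastpar, ``The Gaussian lossy Gray-Wyner network,'' in \emph{Proc. CISS}, 2020, arXiv:2002.01348.
\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
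\bibitem{Nair} C. Nair, ``An extremal inequality related to hypercontractivity of Gaussian random variables,'' in \emph{Proc. ITA Workshop}, 2014.
\bibitem{Chen} G. Chen, Y. Xu, L. Liu, T. Song, and J. Hu, ``Computing the rate-distortion function of Gray-Wyner system,'' arXiv preprint, first posted Sept. 2020.
\bibitem{SCS} E. Stylianou, C. D. Charalambous, and J. H. van Schuppen, ``Characterization of the Gray-Wyner rate region for multivariate Gaussian sources: Optimality of Gaussian auxiliary RV,'' arXiv:2205.07588, 2022.
\bibitem{Yu} L. Yu, ``Gray--Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, 2023, arXiv:2212.14696.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, pp. 211--227, 1973.
\bibitem{ZY} L. Zhou and L. Yu, ``Exact second-order asymptotics for the Gaussian Gray--Wyner problem,'' arXiv:2610.38306, 2026.
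\bibitem{CLL} E. A. Carlen, E. H. Lieb, and M. Loss, ``A sharp analog of Young's inequality on $S^N$ and related entropy inequalities,'' \emph{J. Geom. Anal.}, vol. 14, 2004.
\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol. 19, 2009, arXiv:0710.0870.
\bibitem{MT} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{VG} S. Verd\'u and D. Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{DT} G. De Palma and D. Trevisan, ``The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems,'' \emph{J. Math. Phys.}, vol. 65, 062201, 2024, arXiv:2105.05627.
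\end{thebibliography}
\end{document}
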